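# Empirical Estimates in Lipschitz Stochastic Programs: A Short Proof of the Convergence Rate and a Necessary Restriction on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Houda and Kaňková considered stochastic programs whose objective is uniformly continuous and uniformly Lipschitz in an $s$-dimensional random vector with $r>2$ finite moments. For independent samples, their main theorem states that the error of the empirical optimal value is $o(N^{-\beta})$ in probability whenever $0<\beta<1/2-1/r$. We show that, within this range, the statement is valid if and only if $s\beta<1$. Thus it holds as printed for $s\le2$, but not in general. All valid cases follow from one telescoping series and Hölder's inequality, with no truncation, coupling or concentration inequality. An explicit example refutes the remaining cases. The whole printed range is recovered in every dimension if the feasible set is bounded and the objective is also Hölder continuous in the decision, with an integrable constant.

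**Keywords:** Stochastic programming, empirical estimates, Lipschitz property, heavy tails, convergence rate, dyadic rounding.

**JEL classification:** C44
**AMS classification:** 90C15

## 1. Introduction

A decision made under uncertainty is often chosen to minimize an expected cost, although the distribution of the random factor is known only through data. One then needs to know how quickly the optimal value computed from the data approaches the true one. For economic and financial data, the answer should require only a few finite moments.

Let $\xi=(\xi_1,\dots,\xi_s)$ be a random vector with distribution function $F$ and law $P_F$. Let $X\subset\mathbb R^n$ be nonempty and let $g_0$ be a continuous real function on $\mathbb R^n\times\mathbb R^s$. We compare

$$\varphi(F)=\inf_{x\in X}\mathbb E_Fg_0(x,\xi)\qquad\text{and}\qquad\varphi(F^N)=\inf_{x\in X}\frac1N\sum_{i=1}^Ng_0(x,\xi^i),$$

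where $F^N$ is the empirical distribution function of a sample $\xi^1,\dots,\xi^N$. Throughout, $\varphi(F)$ is assumed finite, so that the error is defined, and $\|\cdot\|$ is the $\mathcal L_1$ norm. The question is for which $\beta>0$

$$P\{N^\beta|\varphi(F)-\varphi(F^N)|>t\}\xrightarrow[N\to\infty]{}0\qquad\text{for every }t>0.\tag{1}$$

The aim of this paper is a simple proof of the main theorem of Houda and Kaňková [8], which answers this question for independent samples and objectives Lipschitz in $\xi$. **That theorem cannot be proved in its full printed form, because it is false when $s\beta\ge1$.** We prove it for all its other parameter values, with no additional hypothesis. The proof consists of Lemma 2 and Proposition 3, and the counterexample is Proposition 4. Only textbook facts of probability and integration are used.

## 2. Historical Survey

The assumptions of [8] are the following.

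- **A.1** $g_0$ is uniformly continuous on $X\times\mathbb R^s$, and there is a constant $L$ such that $|g_0(x,z)-g_0(x,z')|\le L\|z-z'\|$ for all $x\in X$ and $z,z'\in\mathbb R^s$.
- **A.2** The vectors $\xi^1,\xi^2,\dots$ are independent, each with distribution function $F$.
- **A.3** The one-dimensional marginals of $P_F$ are absolutely continuous.

**Assertion 1** (stated as Theorem 18 in [8]). *Assume A.1, A.2 and A.3. Let $\mathbb E_F|\xi_i|^r<\infty$ for $i=1,\dots,s$, and let $\beta,\gamma>0$, where*

$$r>2,\qquad\beta+\gamma<1/2,\qquad\gamma>1/r,\qquad\beta+(1-r)\gamma<0.\tag{2}$$

*Then (1) holds.*

The last inequality in (2) follows from the others, so a suitable $\gamma$ exists exactly when $\beta<1/2-1/r$.

The argument in [8] treats each marginal by truncation and the Dvoretzky–Kiefer–Wolfowitz inequality. It then passes to $\mathbb R^s$ through the bound

$$|\varphi(F)-\varphi(G)|\le L\sum_{i=1}^s\int_{-\infty}^{\infty}|F_i(y)-G_i(y)|\,\mathrm dy$$

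of [8, Proposition 5], in which $F_i,G_i$ are the marginals. This bound fails for $s\ge2$. Take $g_0(x,z)=|z_1-z_2|$, let $\zeta$ be uniform on $[0,1]$, and let $F,G$ correspond to $(\zeta,\zeta)$ and $(\zeta,1-\zeta)$. The marginals agree, yet $\varphi(F)=0$ and $\varphi(G)=1/2$.

For $s=1$ the bound is correct, and a very short proof is known: one integrates $\mathbb E|F^N-F|\le\sqrt{F(1-F)/N}$ (see [1]). We claim no improvement in that special case.

In general dimension, the known route bounds the error by $L$ times the Wasserstein distance between $P_F$ and $P_{F^N}$. Multiscale estimates of such distances go back to Dudley [4]. Building on Dereich, Scheutzow and Schottstedt [3], Fournier and Guillin [6] obtained estimates under moment conditions. These imply the rate in part 1 of our Theorem 7, so that rate is not new. Their proof has three stages:

1. constructing a dyadic coupling on a cube;
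2. cutting $\mathbb R^s$ into shells and gluing the couplings of the rescaled conditional measures;
3. estimating a double series over shells and scales, with cutoffs depending on $N$ and separate cases for the dimension and the moment order.

Shell decompositions are also used in the later works [2], [5], [9], [11].

The argument closest to ours is Kloeckner's [10, Section 2]. For measures on a cube, he avoids couplings by expanding the test function in indicators of dyadic cubes up to a finite depth. He then optimizes the depth in three cases.

We take the idea of such an expansion from [10] and the binomial estimate from [6]. The simplification comes from two changes.

- We round *towards zero* and use *all* scales $2^k$, $k\in\mathbb Z$, as in homogeneous wavelet expansions. The large scales then account for the tails, so there are no shells.
- We replace the minimum in the binomial estimate by a geometric mean. This extracts the factor $N^{-\beta}$ before any summation, so there are no cutoffs and no cases in $s$ or $r$.

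The remaining sum is handled by a weighted Hölder inequality of Carlson's type, a device used for empirical measures in [7].

## 3. Definitions and an Auxiliary Assertion

For $z\in\mathbb R^s$, let $[z]\in\mathbb Z^s$ be obtained by rounding each coordinate towards zero. Checking coordinatewise gives

$$\|[z]\|\le\|z\|,\qquad\|z-[z]\|\le s,\qquad[z/2]=\big[[z]/2\big].$$

For $k\in\mathbb Z$ and $m\in\mathbb Z^s\setminus\{0\}$, put $Q_{k,m}=\{z:[2^{-k}z]=m\}$. All sums over $k$ and $m$ run over these ranges; in particular, $m=0$ is always omitted. For fixed $k$, the sets $Q_{k,m}$ are disjoint and lie in $\{\|z\|\ge2^k\}$. Hence

$$w(z):=\sum_{k,m}2^k\,\mathbf 1_{Q_{k,m}}(z)\le\sum_{k:\,2^k\le\|z\|}2^k\le2\|z\|.\tag{3}$$

Define

$$D(F,G)=\sum_{k,m}2^k\,|P_F(Q_{k,m})-P_G(Q_{k,m})|.$$

**Lemma 2.** *Assume A.1, and let $F,G$ have finite first moments. Then*

$$|\varphi(F)-\varphi(G)|\le Ls\,D(F,G).$$

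*Proof.* Fix $x\in X$ and write $f=g_0(x,\cdot)$. The point $q_k(z)=2^k[2^{-k}z]$ tends to $z$ as $k\to-\infty$ and equals $0$ for large $k$. Therefore

$$f(z)-f(0)=\sum_k\big(f(q_k(z))-f(q_{k+1}(z))\big)=\sum_{k,m}c_{k,m}\mathbf 1_{Q_{k,m}}(z),$$

where $c_{k,m}=f(2^km)-f(2^{k+1}[m/2])$. No term is lost, since this expression vanishes at $m=0$. We have

$$|c_{k,m}|\le L2^k\|m-2[m/2]\|\le Ls2^k.$$

By (3) and dominated convergence, the series can be integrated termwise with respect to $P_F$ and $P_G$. Subtracting gives $|\mathbb E_Ff-\mathbb E_Gf|\le Ls\,D(F,G)$. This bound does not depend on $x$, so it passes to the infima. ∎

**Remark.** The value $\varphi(F^N)$ is measurable, being an infimum of continuous functions of the sample and hence upper semicontinuous.

## 4. Analysis of the Convergence Rate

### 4.1. Distributions with a Finite Moment

**Proposition 3.** *Assume A.2 and $\mathbb E_F\|\xi\|^r<\infty$. If $0<\beta\le1/2$ and $s\beta<1<r(1-\beta)$, then*

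$$\mathbb E\,D(F,F^N)\le CN^{-\beta},$$

*with $C$ independent of $N$.*

*Proof.* Let $Q$ be a Borel set and $p=P_F(Q)$. The nonnegative variable $P_{F^N}(Q)$ has mean $p$ and variance at most $p/N$. Taking the geometric mean with weights $1-2\beta$ and $2\beta$, we get

$$\mathbb E|P_{F^N}(Q)-p|\le\min\{2p,\sqrt{p/N}\}\le2N^{-\beta}p^{1-\beta}.$$

With $p_{k,m}=P_F(Q_{k,m})$, it therefore suffices to show that $\sum_{k,m}2^kp_{k,m}^{1-\beta}<\infty$.

Let $s\beta<\theta<r(1-\beta)$ and $u=\theta/(1-\beta)<r$. Hölder's inequality gives

$$\sum_mp_{k,m}^{1-\beta}\le\Big(\sum_mp_{k,m}\|m\|^u\Big)^{1-\beta}\Big(\sum_m\|m\|^{-\theta/\beta}\Big)^{\beta}\le C_\theta\,2^{-k\theta}.$$

Indeed, the first sum in parentheses equals $\mathbb E_F\|[2^{-k}\xi]\|^u\le2^{-ku}\mathbb E_F\|\xi\|^u$, and the second converges because $\theta/\beta>s$.

For small $\varepsilon>0$, both values $\theta=1\pm\varepsilon$ are allowed. Using $1+\varepsilon$ for $k\ge0$ and $1-\varepsilon$ for $k<0$, we obtain

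$$\sum_{k,m}2^kp_{k,m}^{1-\beta}\le\max\{C_{1+\varepsilon},C_{1-\varepsilon}\}\sum_k2^{-\varepsilon|k|}<\infty.\qquad∎$$

Nothing more is needed for the valid cases of Assertion 1. The next two subsections concern the other cases.

### 4.2. Uniform Distribution

The condition $s\beta<1$ is needed even for bounded data. We use the classical observation that $N$ points leave many small cubes empty (see [4] and [6, Section 1.2]). The additional point is that A.1 allows a single objective, with a scalar decision, to run through all the test functions that detect such cubes.

**Proposition 4.** *Let $X=[0,1]$ and let $P_F$ be uniform on $[0,1]^s$. There is a bounded function $g_0$ satisfying A.1 with $L=1$ such that, for every $N$ and every sample,*

$$\varphi(F)-\varphi(F^N)\ge2^{-s-5}N^{-1/s}.$$

*Proof.* For $\ell=1,2,\dots$, consider the $\ell^s$ open cubes of side $1/\ell$ in the regular subdivision of $[0,1]^s$. For each union $U$ of some of them, set

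$$d_U(z)=\inf_{y\notin U}\|z-y\|,\qquad h_U=d_U-\mathbb E_Fd_U(\xi).$$

Since $0\le d_U\le1/(2\ell)$, we have $|h_U|\le1/(2\ell)$. Moreover, $h_U$ is $1$-Lipschitz on $\mathbb R^s$ and has mean zero. Each $\ell$ contributes finitely many functions. List all of them as $h_1,h_2,\dots$ in order of increasing $\ell$. Then $h_j\to0$ uniformly.

Define $g_0(1/j,\cdot)=h_j$ and interpolate linearly in $x$ on each interval $[1/(j+1),1/j]$. Put $g_0(x,\cdot)=0$ for $x\le0$ and $g_0(x,\cdot)=h_1$ for $x\ge1$.

The map $x\mapsto g_0(x,\cdot)$ is continuous on $[0,1]$ in the supremum norm, including at $0$, and so it is uniformly continuous. Each $g_0(x,\cdot)$ is $1$-Lipschitz, is bounded by $1/2$ and has mean zero. Thus A.1 holds and $\varphi(F)=0$.

Given a sample of size $N$, take $\ell=\lceil(2N)^{1/s}\rceil\le4N^{1/s}$. Let $U$ be the union of the cubes that contain no sample point. Then $P_F(U)\ge1-N/\ell^s\ge1/2$, and $d_U$ vanishes on the sample. Within each cube of $U$, we have $d_U\ge1/(4\ell)$ on the concentric cube of half the side. Since $h_U=g_0(x,\cdot)$ for some $x\in X$,

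$$\varphi(F^N)\le\mathbb E_{F^N}h_U=-\mathbb E_Fd_U\le-\frac12\cdot2^{-s}\cdot\frac1{4\ell}\le-2^{-s-5}N^{-1/s}.\qquad∎$$

### 4.3. Hölder Continuity in the Decision

The objective in Proposition 4 is very irregular in $x$. A usual regularity assumption removes the restriction on $s$. The following result is standard, as is its proof by symmetrization (see [12, Sections 2.2–2.3]). We include it to show how the printed range can be restored.

**Proposition 5.** *Assume A.1, A.2 and $\mathbb E_F\|\xi\|^2<\infty$. Suppose that*

1. *$X$ is bounded,*
2. *there are $a>0$ and a $P_F$-integrable function $\kappa\ge0$ such that $|g_0(x,z)-g_0(x',z)|\le\kappa(z)\|x-x'\|^a$ for all $x,x'\in X$ and $z\in\mathbb R^s$.*

*Then $\mathbb E|\varphi(F)-\varphi(F^N)|=O\big(\sqrt{(\log N)/N}\big)$.*

*Proof.* Choose an $N^{-1/(2a)}$-net $x^1,\dots,x^M\in X$ with $\log(2M)=O(\log N)$, and put $f_j=g_0(x^j,\cdot)$. Then

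$$\mathbb E|\varphi(F)-\varphi(F^N)|\le2N^{-1/2}\,\mathbb E_F\kappa+\mathbb E\max_j|\mathbb E_{F^N}f_j-\mathbb E_Ff_j|.\tag{4}$$

Let $(\eta^i)$ be an independent copy of the sample. Let $(\sigma_i)$ be independent uniform signs, independent of both samples. By Jensen's inequality and the symmetry between $\xi^i$ and $\eta^i$, the last term of (4) is at most $\mathbb ES/N$, where

$$S=\max_j\Big|\sum_{i=1}^N\sigma_i\big(f_j(\xi^i)-f_j(\eta^i)\big)\Big|.$$

Put $V=L\big(\sum_i\|\xi^i-\eta^i\|^2\big)^{1/2}$, and let $\mathbb E_\sigma$ denote averaging over the signs. Since $\cosh y\le e^{y^2/2}$, for every $\lambda>0$ we have

$$e^{\lambda\mathbb E_\sigma S}\le\mathbb E_\sigma e^{\lambda S}\le2Me^{\lambda^2V^2/2}.$$

Optimizing $\lambda$ gives $\mathbb E_\sigma S\le V\sqrt{2\log(2M)}$. Finally, $\mathbb EV\le2L(N\,\mathbb E_F\|\xi\|^2)^{1/2}$, and the assertion follows from (4). ∎

## 5. Main Results

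We begin with consistency. It is stated as Theorem 17 in [8], where its proof also relies on the marginal bound. Lemma 2 and Scheffé's argument prove it in every dimension.

**Theorem 6.** *Assume A.1, A.2 and $\mathbb E_F\|\xi\|<\infty$. Then $\varphi(F^N)\to\varphi(F)$ almost surely.*

*Proof.* The identity $|y|=2y^+-y$ gives

$$D(F,F^N)=2\sum_{k,m}2^k\big(P_F(Q_{k,m})-P_{F^N}(Q_{k,m})\big)^++\big(\mathbb E_{F^N}w-\mathbb E_Fw\big).$$

By (3) and the strong law of large numbers, the last difference and all terms of the series tend to zero almost surely. The terms are dominated by $2^kP_F(Q_{k,m})$, whose sum is $\mathbb E_Fw<\infty$. Hence $D(F,F^N)\to0$ almost surely, and Lemma 2 applies. ∎

The next theorem gives the rate and determines the exact range of validity of Assertion 1.

**Theorem 7.**

1. *Assume A.1, A.2 and $\mathbb E_F|\xi_i|^r<\infty$, $i=1,\dots,s$, for some $r>1$. If*
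$$0<\beta<\min\Big\{\frac12,\ \frac1s,\ 1-\frac1r\Big\},$$
*then $N^\beta\,\mathbb E|\varphi(F)-\varphi(F^N)|\to0$, and (1) holds.*
2. *Fix $s$ and positive numbers $r,\beta,\gamma$ satisfying (2). Assertion 1 is valid for all $X,g_0,F$ meeting its hypotheses if and only if $s\beta<1$.*
3. *Under the assumptions of Proposition 5, (1) holds for every $s$ and every $\beta\in(0,1/2)$.*

*Proof.* 1. The moment assumption gives $\mathbb E_F\|\xi\|^r<\infty$. Choose $\beta'$ strictly between $\beta$ and the minimum. Lemma 2 and Proposition 3, applied with $\beta'$, yield

$$N^\beta\,\mathbb E|\varphi(F)-\varphi(F^N)|\le LsC\,N^{\beta-\beta'}\to0.$$

Markov's inequality gives (1).

2. By (2), $\beta<1/2<1-1/r$. So part 1 applies whenever $s\beta<1$. If $s\beta\ge1$, take the problem of Proposition 4 with an independent sample. It satisfies A.1–A.3 and has finite moments of all orders. For $t=2^{-s-6}$, however, the probability in (1) equals $1$ for every $N$.

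3. This follows from Proposition 5 and Markov's inequality. ∎

**Remarks.**

1. The condition $s\beta<1$ follows from (2) if $s\le2$, and also if $s\ge3$ and $r\le2s/(s-2)$. For all other $s$ and $r$, some exponents permitted by (2) fail. An example is $s=3$, $r=10$, $\gamma=1/8$, $\beta=1/3$.
2. Part 1 is stronger than the valid cases of Assertion 1. It does not use A.3, it gives convergence in mean, and it covers $1<r\le2$. For $s\le2$, second moments already give every $\beta<1/2$.

## 6. Conclusion

The convergence-rate theorem of [8] is valid precisely for those of its parameters that satisfy $s\beta<1$. In that range, it follows by rounding towards zero at all dyadic scales, bounding a binomial deviation and applying Hölder's inequality. Outside that range a further hypothesis is necessary, and the two conditions of Proposition 5 are sufficient.

The longer argument of [6] gives more than is needed here. It covers Wasserstein distances of other orders and, for $s\ge3$ with enough moments, the endpoint bound $O(N^{-1/s})$. We have not reproved those results.
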